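# Trapped on the Wrong Slash: The Limits of the RoPE Pulse Condition in Shallow Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng et al. (2026) derive the emergence of Slash-Dominant Heads (SDHs) from a condition on Rotary Position Embedding (RoPE): on prompts of length $N$, the cosines of the frequencies must sum to a pulse up to relative error $O(1/N)$. How far can this tolerance be relaxed? We study their two-layer model with its zero initialization and unrotated semantic coordinates. There are $K\ge\log^2N$ features, and $N$ is at least a large power of $K$. We prove that tolerance $cK/N$ still yields the correct head, and that tolerance $K^{O(1)}/N$ does not. Our example adds copies of just two frequencies to an exact pulse. With any learning rate at most $N^{-4}$, gradient descent then forms an SDH at a *wrong*, large offset and keeps it for a superpolynomial time. The correct head remains representable throughout. The same failure occurs in dimension far below $N$, for pulses within a factor $K^{O(1)}$ of the best possible in that dimension.

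## 1 Introduction

An SDH concentrates its attention on one sub-diagonal of the attention matrix. Cheng et al. (2026) find such heads in pretrained language models and trace them to nearly constant queries and keys. Their theory treats an in-context regression task that calls for a head at offset $1$. Its main theorem states that gradient descent learns this head if the RoPE frequencies form a pulse with relative error $O(1/N)$.

This tolerance is very demanding. A standard rank bound shows that it needs about $N$ dimensions, and that a head of dimension $d\ll N$ has error at least of order $d^{-1/2}$. Extending the theory to such heads therefore raises a question:

> *How accurate must the pulse be to guarantee that training finds the right slash?*

**A sufficient tolerance** (Theorem 1). With $K\ge\log^2N$ features and $K\le N^{1/5}$, error $cK/N$ suffices for the first training stage, at every learning rate.

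**A matching obstruction** (Theorem 2). Our main result is that only a further factor $K^{O(1)}$ can be gained. Let $P$ lie between a large power of $K$ and a small power of $N$. We construct a pulse with error $P^{70}/N$ on which small-step gradient descent, started from zero, concentrates near offset $P/2$. It stays there until time $e^{\sqrt P}$. A second construction does the same with $O(\sqrt N)$ or fewer positional dimensions.

The trapped head has rank-one queries and keys, and its attention is identical on all prompts. It thus passes the out-of-distribution test of Cheng et al., although the data have no dependence at its offset.

> **Takeaway.** In this model, for $\log^2N\le K\le N^{o(1)}$, the largest tolerance that guarantees the correct slash in polynomial time is $N^{-1+o(1)}$.

**Roadmap.** Section 2 reviews related works and Section 3 fixes the model. Section 4 gives the construction and the results, and Section 5 discusses their scope. The proofs are in Appendices A–D.

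## 2 Related Works

**Slash patterns and RoPE.** The closest work is Cheng et al. (2026), whose data, architecture and algorithm we use. Barbero et al. (2024) and Jerad et al. (2026) construct fixed-offset RoPE heads. Du et al. (2026) prove that constant queries and keys produce aliased "ghost" sub-diagonals. Those results concern given weights. Our wrong slash is selected by training, and it replaces the correct one.

**Training dynamics of induction heads.** Nichani et al. (2024) and Chen et al. (2024) prove convergence under other position embeddings. Edelman et al. (2024) observe an even–odd pattern in learned positional weights. Gibson et al. (2026) predict the formation time of an induction head and report that the prediction fails under RoPE. Kawata et al. (2025) obtain positional shortcuts from insufficiently diverse data. In our example the data stay fixed and only the frequencies change.

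**Slow softmax dynamics.** We view the gradient as a softmax policy gradient. Such methods can take exponential time on chain-like decision processes (Li et al., 2021) and can fail with linear features (Lin et al., 2025). Suppression of one feature by another is known as gradient starvation (Pezeshki et al., 2021). Our first phase is a two-factor saddle escape, as in Saxe et al. (2014). The new difficulty is that we can choose neither the rewards nor the initialization, and the kernel must be translation invariant and entrywise close to the identity.

## 3 Preliminaries

Throughout, $\ell=\log N$ and $N$ is sufficiently large. The letters $c,C$ and all implied constants are absolute.

**Data model.** Let $N=2n+1$. The inputs $\mathbf x_1,\dots,\mathbf x_n,\mathbf x_q$ are independent and uniform over $K$ orthonormal features. The labels are $y_r=\langle\mathbf w,\mathbf x_r\rangle$, where $\mathbf w$ is independent of the inputs and has mean zero and identity covariance. Positions $2r-1$, $2r$ and $N$ hold $\mathbf x_r$, $y_r$ and $\mathbf x_q$.

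Each embedding consists of a common unit vector $\mathbf c\in\mathbb R^{d_c}$ and a semantic part $E_j$, equal to $(\mathbf x,0,0)$ or $(0,1,y)$. We set the semantic frequencies to zero, as the assumption of Cheng et al. permits.

**Network architecture.** Let $R_x$ be the RoPE rotation with frequencies $\theta_1,\dots,\theta_{d_c/2}$, and let $\tilde{\mathbf c}=(1,0,\dots,1,0)^\top$. The first-layer logit at lag $x$ and the attention scores are
$$A_x=\mathbf c^\top W^{(1)}R_{-x}\tilde{\mathbf c},\qquad S_{i,i-x}=p_i(x)=\frac{e^{A_x}}{Z_i},\qquad Z_i=\sum_{0\le y<i}e^{A_y}.$$
We call $\{0,\dots,i-1\}$ *window $i$* and set $p_i=0$ outside it. The *slash score* at offset $\Delta$ is the mean of $p_i(\Delta)$ over $i>\Delta$. The second layer computes
$$\lambda_i=\sum_jS_{ij}E_NW^{(2)}E_j^\top,\qquad \sigma=\operatorname{softmax}(\lambda),\qquad \hat y=\sum_r\sigma_{2r}y_r.$$

**Training settings.** The loss is $L=\frac12\mathbb E(\hat y-\langle\mathbf w,\mathbf x_q\rangle)^2$. Stage I fixes $W^{(2)}=I$ and runs gradient descent on $W^{(1)}$ from zero, with learning rate $\eta$. We write $\tau$ for the step number. Stage II freezes the first layer and trains $W^{(2)}$.

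**Frequency condition.** Put $k(x)=\sum_s\cos(\theta_sx)$. The frequencies form an *$\epsilon$-pulse* if, for some $C_1>0$ and $C_2$,
$$|k(x)-C_1\mathbb 1\{x=0\}-C_2|\le\epsilon C_1\qquad\text{for all integers }|x|\le N.$$
Cheng et al. assume $\epsilon=O(1/N)$.

The $N\times N$ matrix with entries $k(x-y)-C_2$ has rank at most $d_c+1$. Comparing its trace with its Frobenius norm, as in Welch (1974), gives
$$d_c+1\ge\frac{N}{1+4N\epsilon^2}\qquad(\epsilon\le1/2).\tag{1}$$
Their tolerance is therefore incompatible with their side condition $d\ll N$, which we do not impose.

## 4 Theoretical Study of the Pulse Condition

### 4.1 A Sufficient Tolerance

**Theorem 1.** *Let $\ell^2\le K\le N^{1/5}$, and let the frequencies form a $(cK/N)$-pulse. For every $\eta>0$ and $\delta\ge4/N$, all but at most $1+CKN\ell/(\eta C_1\delta)$ iterates of Stage I have slash score at least $1-\delta$ at offset $1$.*

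### 4.2 Construction of the Frequencies

Let $C_0$ be a large absolute constant. Assume $K\ge\ell^2$ and choose an integer $P$ with
$$K^{C_0}\le P\le N^{1/C_0}.\tag{2}$$
Put $\alpha=\pi/P$. We start from one of two base sequences, each of which is a $\mu$-pulse.

**(a) Exact base.** Take $2\pi s/(N+2)$ for $1\le s\le(N+1)/2$. This is an exact pulse with $C_1=(N+2)/2$ and $C_2=-1/2$. Set $\mu=1/N$.

**(b) Low-dimensional base.** Choose an integer $n_0\in[P^{C_0},\sqrt N]$, and set $C_1=n_0$, $C_2=0$ and $\mu=4\sqrt{\ell/n_0}$. Sample $n_0$ frequencies uniformly from the points of $[0,\pi]$ at distance at least $\mu/100$ from $\{0,\alpha,\pi-\alpha,\pi\}$. For $x\ne0$ we have $|\mathbb E\cos\theta x|\le\mu/2$. By Hoeffding's inequality, the sample is a $\mu$-pulse with probability at least $1-2/N$. Fix such a sample.

To either base, add $n_1$ copies of $\alpha$ and $Rn_1$ copies of $\pi-\alpha$, where
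$$n_1=\lceil P^{60}\mu C_1\rceil,\qquad R=\lceil(P/\ell^2)^6\rceil.$$
The result is a $P^{67}\mu$-pulse with the same $C_1$ and $C_2$.

### 4.3 Main Theoretical Result

**Theorem 2 (Wrong slash).** *Assume $K\ge\ell^2$ and (2). Construction (a) is a $(P^{70}/N)$-pulse with $d_c\le2N$. Construction (b) is a $(P^{70}/\sqrt{n_0})$-pulse with $d_c\le3n_0$. For either construction and every $0<\eta\le N^{-4}$, Stage I behaves as follows.*

1. ***The correct slash does not form.** Whenever $\eta\tau\le e^{\sqrt P}$, the slash score at offset $1$ is at most $CP\ell/N$.*
2. ***A wrong slash forms and persists.** There is an odd $\Delta=(\frac12-O(1/\ell))P$ such that, whenever $KN/C_1\le\eta\tau\le e^{\sqrt P}$,*
$$p_i(\Delta)+p_i(\Delta+2)\ge1-C/\ell\quad(i>\Delta+2),\qquad p_i(0)+p_i(1)\le e^{-P^{2/3}}\quad(i\ge4).$$

*In particular, at each of these steps one of the offsets $\Delta,\Delta+2$ has slash score at least $\frac12-o(1)$.*

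Taking $P=\lceil K^{C_0}\rceil$ gives tolerance $K^{O(1)}/N$ and a superpolynomial trapping time. With this choice, (1) shows that construction (b) is within a factor $K^{O(1)}$ of the best pulse in its dimension. Taking $P$ to be a small power of $N$ gives trapping time $\exp(N^{\Omega(1)})$.

A second layer with moderate logits cannot repair the error.

**Corollary 3.** *Freeze the first layer at any step covered by part 2. If $W^{(2)}$ satisfies $|E_NW^{(2)}E_j^\top|\le\ell/4$ almost surely for all $j$, then $L\ge\frac12-2K^{-1/2}$.*

For comparison, the zero predictor has loss $\frac12$.

**Mechanism.** Initially the second layer spends half of its attention on input positions, which carry no label. Any odd first-layer offset moves some of that attention to labels. This parity reward is about $K$ times smaller than the reward at offset $1$, but $N/2$ offsets offer it. Kernel errors of size $\epsilon$ can add these rewards coherently, so the relevant comparison is between $\epsilon N$ and $K$.

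Our two added frequencies sum to $\pi$, so together they detect parity. The causal mask selects a phase that peaks near lag $P/2$. The unequal multiplicities then turn the odd lags below this peak into a steep staircase, with lag $1$ at the bottom.

## 5 Discussion

**What the example rules out.** Cheng et al. support their condition by observing approximate pulses in pretrained models. By (1) and Theorem 2, in the regime (2), no bound on the pulse error that is attainable with $d_c\le N/2$ is by itself sufficient for polynomial-time emergence of the correct head. A guarantee at such tolerances must use more about the frequencies.

**Scope.** The results are asymptotic, and we have not optimized the large exponents. A factor $K^{O(1)}$ separates the two theorems. Theorem 2 does not cover geometric frequency schedules, large learning rates, or times beyond $e^{\sqrt P}$. The repeated frequencies are inessential: for fixed $\eta$ only finitely many steps are involved, so a small perturbation makes them distinct at the cost of a factor two in the error bounds.

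## 6 Conclusion

In the shallow model studied here, the exponent of $N$ in the pulse tolerance cannot be improved. Slightly beyond that tolerance, two added frequencies make small-step gradient descent build a long-lived SDH at an offset unrelated to the task.

## References

- Barbero et al. (2024). Round and round we go! What makes rotary positional encodings useful? arXiv:2410.06205.
- Chen, Sheen, Wang, Yang (2024). Unveiling induction heads. arXiv:2409.10559.
- Cheng, Zhang, Hou, Du, Du, Pang, Sun, Yang (2026). Demystifying the slash pattern in attention: The role of RoPE. arXiv:2601.08297.
- Du, Huang, Wang, Li, Lyu (2026). WavePrune: One period is often enough for RoPE. arXiv:2610.06963.
- Edelman et al. (2024). The evolution of statistical induction heads. NeurIPS.
- Gibson, Cui, Reddy (2026). Distinct mechanisms underlying in-context learning in transformers. arXiv:2604.12151.
- Jerad, Svete, Li, Cotterell (2026). Disentangling the expressivity of RoPE. arXiv:2608.11909.
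- Kawata et al. (2025). From shortcut to induction head. arXiv:2512.18634.
- Li, Wei, Chi, Chen (2021). Softmax policy gradient methods can take exponential time to converge. arXiv:2102.11270.
- Lin et al. (2025). Rethinking the global convergence of softmax policy gradient with linear function approximation. arXiv:2505.03155.
- Nichani, Damian, Lee (2024). How transformers learn causal structure with gradient descent. ICML.
- Pezeshki et al. (2021). Gradient starvation. NeurIPS.
- Saxe, McClelland, Ganguli (2014). Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. ICLR.
- Welch (1974). Lower bounds on the maximum cross correlation of signals. IEEE Trans. Inform. Theory 20.

## A Computation of the Gradient

Put
$$a=-NK^2\nabla_AL,\qquad G_{xy}=\frac{k(x-y)-C_2}{C_1},\qquad h=\frac{\eta C_1}{NK^2}.$$
The gradients of $A_x$ and $A_y$ in $W^{(1)}$ have inner product $k(x-y)$, and $\sum_xa_x=0$. One step of Stage I is therefore
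$$A\leftarrow A+hGa,\qquad |G_{xy}-\mathbb 1\{x=y\}|\le\epsilon.\tag{3}$$

Let $\Gamma=\max_j\sum_iS_{ij}$. For every integer $b\in[1,N]$,
$$1\le\Gamma\le\sum_x e^{A_x}/Z_{x+1}\le b+\log(Z_N/Z_b).\tag{4}$$
Write $\epsilon_r=K\Gamma/N$, and let $H$ be the mean of $e^{p_i(1)}$ over even $i$. Define $\psi(p)=Ke^p/(K-1+e^p)$, so that $\psi(0)=1$ and $\psi'\asymp1$ on $[0,1]$.

**Lemma 4 (Rewards).** *Suppose $K\ge\ell^2$ and $K^2\Gamma\le\sqrt N$. Then*
$$a_x=\sum_ip_i(x)\big(r_i(x)-\bar r_i\big),\qquad\bar r_i=\sum_yp_i(y)r_i(y).\tag{5}$$
*Here $r_i(x)=0$ if $i-x$ is even. Moreover $r_i(1)\asymp K$ for even $i$, and $-r_N(0)\asymp K$. In all remaining cases $r_i(x)=\rho_i\psi(p_i(x))+O(\epsilon_r)$, where $-\rho_N\asymp1$ and*
$$\rho_i=\begin{cases}e^{p_i(1)}-H/2-1/4+O(1/K),&i\text{ even},\\ 1/4-H/2+O(1/K),&i<N\text{ odd}.\end{cases}$$

*Proof.* Condition on $\mathbf x_q$. Let $\xi_j$ indicate that position $j$ holds the input $\mathbf x_q$, so that $\lambda_i=\sum_jS_{ij}\xi_j\in[0,1]$. Let $X_i=\mathbf x_{i/2}$ for even $i$ and $X_i=0$ for odd $i$. Put
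$$\Xi=(\bar Z,\bar Z\bar X)=\frac1N\sum_ie^{\lambda_i}(1,X_i),\qquad\Psi_i=\frac{\langle\mathbf x_q-\bar X,X_i-\bar X\rangle}{\bar Z}.$$
Averaging over $\mathbf w$ gives $L=\frac12\mathbb E\|\bar X-\mathbf x_q\|^2$. Differentiation gives (5) with $r_i(i-j)=K^2\mathbb E[\xi_je^{\lambda_i}\Psi_i]$, which vanishes for even $j$. Define $\rho_i=K\mathbb E[e^{\lambda_i}\Psi_i]$.

The quantity $\Psi_i$ is bounded and Lipschitz in $\Xi$, and changing one input changes $\Xi$ by $O(\Gamma/N)$. Under the law tilted by $e^{\lambda_i}$ the inputs remain independent, and $\xi_j=1$ has probability $\psi(S_{ij})/K$ for odd $j<N$. If $j\ne i-1$, conditioning on this event changes the tilted mean of $\Psi_i$ by $O(\Gamma/N)$. This proves the general formula for $r_i(x)$.

The Efron–Stein inequality gives $\mathbb E\|\Xi-\mathbb E\Xi\|\le C\Gamma/\sqrt N\le C/K^2$. We may therefore replace $\Xi$ by its mean, at cost $O(1/K)$ in $\rho_i$ and $O(1)$ in $r_i(1)$.

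For $i<N$ we have $\mathbb Ee^{\lambda_i}=1+O(1/K)$. For even $i$, the tilted law of $X_i$ gives relative weight $e^{p_i(1)}$ to $\mathbf x_q$ and weight $1$ to each other feature. Hence at $\mathbb E\Xi$, up to factors $1+O(1/K)$:

- $\bar Z=1$;
- the $\mathbf x_q$-coordinate of $\bar X$ is $H/(2K)$, and each other coordinate is $1/(2K)$;
- $\|\bar X\|^2=1/(4K)$.

Substitution gives the claims on $\rho_i$ and $r_i(1)$. Finally $\xi_N=1$, so $r_N(0)=K\rho_N$. ∎

## B Proof of Theorem 1

Suppose $A_1=\max_xA_x$, as holds initially. By (4), Lemma 4 applies. Write $q_i=p_i(1)\ge1/N$ and $\Sigma=\sum_{i\text{ even}}q_i(1-q_i)$. For $x\ne1$ we have $p_i(x)\le2q_i(1-q_i)$.

An even window contributes at least $cKq_i(1-q_i)$ to $a_1$, and at most $Cq_i(1-q_i)$ to any other $a_x$. Its contribution has $1$-norm at most $C(Kq_i+1)(1-q_i)\le CNq_i(1-q_i)$.

An odd window $i\ge3$ has nonpositive rewards and $r_i(1)=0$. It therefore contributes at least as much to $a_1$ as to any $a_x$, with $1$-norm at most $2|\bar r_i|$. For $i<N$ we have $|\bar r_i|\le C(1-q_{i+1})$, and these terms sum to at most $CN\Sigma$.

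In window $N$, use linearity to separate the reward of lag $y=N-1$. The other rewards contribute norm at most $CKp_{N-1}(0)+C(1-q_{N-1})\le CN\Sigma$. The reward of $y$ contributes $b(p_N-\mathbb 1_y)$, where $0\le b\le Cq_{N-1}$. If $q_{N-1}\le2/3$, then $b\le C\Sigma$. Otherwise this vector adds at least $b/6$ to $a_1-a_x$, which exceeds $2\epsilon$ times its norm.

By (3), for all $x\neq1$,
$$(Ga)_1-(Ga)_x\ge a_1-a_x-2\epsilon\|a\|_1\ge c'K\Sigma.$$
Thus the gap $A_1-\max_{x\ne1}A_x$ never decreases. If the slash score is below $1-\delta$, monotonicity of $q_i$ in $i$ gives $\sum_{i\text{ even}}(1-q_i)\ge\delta N/4$. Then $\Sigma\ge\delta/4$, and the gap grows by at least $c'hK\delta/4$. Once the gap exceeds $\log(N/\delta)\le2\ell$, the score is at least $1-\delta$. ∎

## C Proof of Theorem 2

### C.1 Roadmap of the Proof

- **Phase I: Seeding.** The two added modes grow with a phase fixed by the causal mask.
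- **Phase II: Staircase.** Their amplitude reaches $P^2/\operatorname{polylog}N$.
- **Phase III: Concentration.** The first peak of this periodic profile wins.
- **Phase IV: Trapping.** The staircase survives for time $e^{\sqrt P}$.

In Phases I–III we use continuity arguments: we assume some bounds up to a given time and then strictly improve them. We take $C_0$ so large that each product of powers of $K$ and $\ell$ below is at most $P^{1/100}$. We also have $\mu\le Q^{-8}$, where $Q=P^{100}$.

### C.2 Preliminary Development

**Regular logits.** Call $A$ *regular* if $\max_xA_x\le\max_{x<2P}A_x+\ell$, and $p_i(1)\le1/100$ for $i\ge\sqrt N$. Then $\Gamma\le3P$ and $\epsilon_r\le P^2/N$, and Lemma 4 gives $(-1)^i\rho_i\asymp1$. The hypotheses of every phase imply regularity.

**Continuous time.** Put $t=h\tau$ and interpolate the iterates linearly. A step changes $A$ by at most $N^{-2}$ in sup norm. Between steps, the vector $a$ driving the motion therefore satisfies (5) with the current $p_i$, up to $O(KN^{-2})$ inside the bracket. In Phases I–III we absorb this error into $O(\epsilon_r)$.

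**The two modes.** Identify $\mathbb R^2$ with $\mathbb C$. Put
$$\varsigma_x=(-1)^{x+1},\qquad\chi_x=\varsigma_xe^{\mathrm i\alpha x},\qquad m=Nn_1/C_1\asymp P^{60}\mu N.$$
Let $G_0$ be the normalized kernel of the base. Then $A_x=z_x+f_x$, where $f_x=\langle v+\varsigma_xu,\chi_x\rangle$ is $2P$-periodic and
$$\dot z=G_0a,\qquad\dot v=\frac{Rm}N\sum_xa_x\chi_x,\qquad\dot u=\frac mN\sum_xa_x\varsigma_x\chi_x.$$
All three start at zero, and $\dot z_x=a_x+O(\mu\|a\|_1)$. Write $B=|u|+|v|$.

**The parity gradient.** Let $O_i$ be the mass that $p_i$ gives to odd lags. Let $\nu_i^+$ and $\nu_i^-$ be its conditional laws on odd and even lags. Replacing each nonzero reward by $\rho_i$ gives
$$a=\sum_{i\ge2}\gamma_i(\nu_i^+-\nu_i^-)+a^{\rm rem},\qquad\gamma_i=|\rho_i|O_i(1-O_i).\tag{6}$$
With $e_i=K\|p_i\|_\infty+\epsilon_r$, Lemma 4 gives
$$\|a^{\rm rem}\|_1\le C\sum_ie_i,\qquad|a_x^{\rm rem}|\le C\sum_ip_i(x)e_i\quad(x\ge2).\tag{7}$$
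Writing $M_i^\pm=\sum_x\nu_i^\pm(x)\chi_x$, we obtain
$$\begin{aligned}\dot v&=\frac{Rm}N\Big[\sum_i\gamma_i(M_i^+-M_i^-)+O(\|a^{\rm rem}\|_1)\Big],\\ \dot u&=\frac mN\Big[\sum_i\gamma_i(M_i^++M_i^-)+O(\|a^{\rm rem}\|_1)\Big].\end{aligned}\tag{8}$$

### C.3 Phase I: Seeding

**Lemma 5.** *There is $t_1\le1/m$ such that $\|z\|_\infty\le P^{-59}$, $B\le P^{-20}$ and $\|a\|_1\le CN$ on $[0,t_1]$. At time $t_1$ we have $|v|\asymp\sqrt R|u|\asymp P^{-20}$. Both $\arg u$ and $\arg v$ then equal $\varphi+O(P^{-17})$, for an angle with $\pi/2-\varphi\asymp1/\ell$.*

*Proof.* Let $\delta(t)=\max_{t'\le t}B(t')$. Work while $t\le1/m$, $\delta\le P^{-20}$ and $\|z\|_\infty\le1$. Then $p_i(x)\asymp1/i$ and $\Gamma\le C\ell$. Consequently $\|a^{\rm rem}\|_1\le CK\ell$, $\|a\|_\infty\le CK\ell$ and $\|a\|_1\le CN$. Integration gives $\|z\|_\infty\le P^{-59}$.

*Step 1: the base barely excites the two modes.* We claim
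$$V:=\max_{i,\pm}\Big|\sum_{x<i,\ \varsigma_x=\pm1}(e^{z_x}-1)\chi_x\Big|\le P^{-30}(1+N\delta).\tag{9}$$

In case (a), $\dot z=a$. Let $\beta=\|z\|_\infty+\sum_x|z_{x+2}-z_x|$. We have
$$\sum_x|\nu_i^\pm(x+2)-\nu_i^\pm(x)|\le C(1+\beta+i\delta)/i.$$
Thus (6) gives $\dot\beta\le C(K\ell+\ell\beta+N\delta)$, and hence $\beta\le C(K\ell+N\delta)/m$. Partial sums of $\chi_x$ along one parity are $O(P)$. Summation by parts gives $V\le CP\beta$, which proves (9).

In case (b), write $a=a^0+a'$, where $a^0$ is the sum in (6) with each $\nu_i^\pm$ replaced by the uniform law. Then
$$\|a'\|_\infty\le CK\ell,\qquad\|a'\|_1\le C(K\ell+N\delta+N\|z\|_\infty).$$
The base frequencies avoid $0$ and $\pi$, so $|\sum_xa^0_xe^{\mathrm i\theta_sx}|\le C\ell/\mu$. Therefore
$$\|\dot z\|_\infty\le CK\ell/\mu+C\mu N(\delta+\|z\|_\infty),\qquad \|z\|_\infty\le P^{-59}\Big(\delta+\frac1{\mu^2N}\Big).$$
Moreover, $z$ is an average of sinusoids at the base frequencies, whose amplitudes are at most
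$$\beta:=\max_s\Big|\int_0^t\sum_xa_xe^{\mathrm i\theta_sx}\Big|\le P^{-59}\,\frac{\mu^{-2}+N\delta}{\mu N}.$$
These frequencies also avoid $\alpha$ and $\pi-\alpha$. Summing geometric series gives $V\le C\beta/\mu+CN\|z\|_\infty^2$. Since $\mu^4N\ge1$, (9) follows.

*Step 2: the seed.* Expand $e^{f_x}$ to first order. Use (9), and the fact that partial sums of $\chi_x$ and $\chi_x^2$ along one parity are $O(P)$. This gives
$$M_i^\pm=M_i^\pm(0)+\tfrac12(v\pm u)+O\Big(\frac{P^{-19}+P^{-30}N\delta}i+P^{-20}\delta\Big),$$
where the values at $A=0$ are geometric sums:
$$M_i^\pm(0)=\pm\frac{e^{\mathrm i\alpha i}-1}{\mathrm i\alpha i}+O(1/i).$$
For $i<N$, Lemma 4 gives $\gamma_i=\frac1{16}+O(1/K+1/i)$. Replacing $\gamma_i$ by $\frac1{16}$ changes $\sum_i\gamma_iM_i^\pm(0)$ by $O(P\ell/K+\ell)=o(P)$. We also have
$$\sum_{i\le N}\frac{\sin\alpha i}i=\frac\pi2+o(1),\qquad\sum_{i\le N}\frac{1-\cos\alpha i}i=\log\frac NP+O(1).$$
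With $\gamma=N^{-1}\sum_i\gamma_i\asymp1$, equation (8) becomes
$$\dot v=Rm\big[\gamma u+\zeta+O(P^{-20}\delta)\big],\qquad\dot u=m\big[\gamma v+O(K\ell/N+P^{-20}\delta)\big],$$
where $\operatorname{Re}\zeta\asymp P/N$ and $\operatorname{Im}\zeta\asymp P\ell/N$.

*Step 3: growth.* Put $w_\pm=v\pm\sqrt Ru$, $ds=\sqrt Rm\gamma\,dt$ and $b_0=\sqrt RP/N$. Then
$$\frac{dw_\pm}{ds}=\pm w_\pm+b_\pm+O(P^{-17}\delta),\qquad\operatorname{Re}b_\pm\asymp b_0,\quad\operatorname{Im}b_\pm\asymp b_0\ell.$$
Grönwall's inequality gives $\delta\le Cb_0\ell e^s$ for $s\le\ell$. For $1\le s\le\ell$, variation of constants now gives
$$\operatorname{Re}w_+\asymp b_0e^s,\qquad \operatorname{Im}w_+\asymp b_0\ell e^s,\qquad |w_-|\le CP^{-37}.$$
Hence $\delta$ reaches $P^{-20}$ at some $s\in[1,\ell]$, that is, at a time $t_1\le C\ell/(\sqrt Rm)$. Take $\varphi=\arg w_+(t_1)$. ∎

### C.4 Phase II: Staircase

Call the state *calm* if:

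- $A$ is regular and $\max_xA_x\le B+\log Q$;
- $z_x\le\frac14\log P$ whenever $x$ is even or $x\ge P$.

Calmness will be verified in Phase III.

**Lemma 6.** *If the state is calm on $[t_1,t^*]$, where $t^*\le1$, then on that interval:*

1. *$\int_0^t\|a\|_1\le P^2N/m$, and $|z_x|\le P^{-57}$ for $x\ge Q^3$.*
2. *$|u|$ and $|v|$ increase, $e^{2|u|}\asymp1+mt$, and $|v|^2+|v|^3\asymp R|u|^2$.*
3. *$\arg u$ and $\arg v$ have total variation $O(P^{-17})$.*

*Proof.* Assume the integral bound, that both arguments are within $P^{-15}$ of $\varphi$, and that
$$P^{-24}\le|u|\le\frac{|v|}2,\qquad|v|\le\frac{P^2}{\ell^3},\qquad P^{-1/10}\le\frac{e^{2|u|}}{1+mt}\le P^{1/10}.$$
Then $|u|\le\ell$, and $z_x-\int_0^ta_x$ has total variation $O(P^{-58})$. Any $2P$ consecutive lags include an odd one with $f_x\ge B-1$. Every even lag has $f_x\le B-2|u|+1$.

*Step 1: the normalizers stay large.* Divide time into intervals of length $P^{-2}$, indexed by $k\ge0$, and put $X_k=P+kQ^2$. We show inductively that, at the start of interval $k$, all odd $x\ge X_k$ satisfy $z_x\ge-1-kP^{-2}$.

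While these coordinates exceed $-3$, we have $Z_i\ge ce^B\lfloor(i-X_k)/(2P)\rfloor$. For $x\ge X_k$, calmness then gives
$$\sum_ip_i(x)\le CP^{5/4}\ell,\qquad |a_x|\le P^2/2.\tag{10}$$
So they exceed $-3$ throughout the interval. Windows containing a lag $x\ge X_{k+1}$ have $\|p_i\|_\infty\le CP/Q$. For odd such $x$, (6) and (7) give $-a_x\le|a_x^{\rm rem}|\le1/2$. This completes the induction. Consequently
$$Z_i\ge c\,i\,e^B/P\qquad(i\ge Q^3).\tag{11}$$

*Step 2: distant coordinates stay small.* For $i\ge Q^3$, (11) gives $1-O_i\le CP^{5/4}e^{-2|u|}$ and $\|p_i\|_\infty\le CPQ/i$. By (6) and (7),
$$\|a^{\rm rem}\|_1\le Q^4,\qquad\|a\|_1\le CNP^{5/4}e^{-2|u|}+2Q^4,$$
$$|a_x|\le CP^{5/2}\ell e^{-2|u|}+P^{-100}\qquad(x\ge Q^3).$$
Since $\int e^{-2|u|}dt\le P^{1/10}\ell/m$, part 1 follows, with a strict improvement of the integral bound.

*Step 3: averaging over a period.* Let $I_k$ be the modified Bessel functions. Put $\Upsilon=I_1/I_0$ and $\mathcal M(y)=\Upsilon(|y|)y/|y|$. This is the mean of a unit vector $\chi$ with density proportional to $e^{\langle y,\chi\rangle}$. Its Jacobian is a covariance matrix, so $\mathcal M$ is $1$-Lipschitz. Laplace's method gives
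$$I_0(r)\asymp \frac{e^r}{\sqrt{1+r}},\qquad\Upsilon(r)\asymp\min(1,r),\qquad\Upsilon'(r)\asymp(1+r)^{-2}.$$

Along either parity, $\chi_x$ runs over a regular $P$-gon. Averaging $e^{\langle y,\chi\rangle}$ or $\chi e^{\langle y,\chi\rangle}$ over this polygon instead of the circle causes an error at most
$$\sum_{|k|\ge P-1}I_k(|y|)\le2e^{|y|\cosh b-b(P-1)}\qquad(b>0).$$
With $b=\ell^2/P$ and $|y|\le2P^2/\ell^3$, this is at most $N^{-10}I_0(|y|)$.

In a window $i\ge Q^6$, the lags below $Q^3$ and the incomplete periods carry at most a fraction $1/Q$ of the weight of either parity. Part 1 therefore gives $M_i^\pm=\mathcal M(v\pm u)+O(P^{-57})$ and $\gamma_i\asymp e^{-2|u|}$.

Put $\gamma=N^{-1}\sum_{i\ge Q^6}\gamma_i\asymp e^{-2|u|}$. The other windows and the remainder contribute $O(Q^6)=O(P^{-57}N\gamma)$ to the brackets in (8). In the time variable $ds=m\gamma\,dt$,
$$\begin{aligned}v'&=R\big[\mathcal M(v+u)-\mathcal M(v-u)+O(P^{-57})\big],\\ u'&=\mathcal M(v+u)+\mathcal M(v-u)+O(P^{-57}).\end{aligned}$$

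*Step 4: solving these equations.* Rotating $u$ onto the direction of $v$ changes $\mathcal M(v\pm u)$ by $O(P^{-15}|u|)$. Hence
$$|v|'\asymp\frac{R|u|}{(1+|v|)^2},\qquad|u|'\asymp\min(1,|v|).$$
The quantities $|v|^2+|v|^3$ and $R|u|^2$ have comparable derivatives and comparable initial values, so they stay comparable. This gives $|u|=o(|v|)$ and $|v|\le CP^2\ell^{-10/3}$.

While $|v|\le1$ we have $|u|'\asymp\sqrt R|u|$, so this stage lasts $o(1/m)$ in the time $t$. Afterwards $\frac d{dt}e^{2|u|}\asymp m$. This proves part 2, and shows that $s$ ranges over an interval of length $O(\ell)$.

Finally, write $\mathcal M(v\pm u)=\kappa_\pm(v\pm u)$ with $\kappa_\pm>0$. The coefficient of $u$ in $v'$ and the coefficient of $v$ in $u'$ are both positive. Thus each argument moves toward the other, up to an error $O(P^{-27})$ in its speed. Their total variation is at most their initial difference plus $O(\ell P^{-27})$. This proves part 3 and improves all the assumed bounds. ∎

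**The resulting profile.** Define
$$D_x=|u|\big(1-\cos(\alpha x-\varphi)\big)+|v|\big(1-\varsigma_x\cos(\alpha x-\varphi)\big).$$
While the state is calm, $D_x$ is nondecreasing in time. Both $f_x-(B-D_x)$ and $z_x-\int_0^ta_x$ then have size and total variation $O(P^{-15})$.

Put $x_0=\varphi/\alpha$, so that $P/2-x_0\asymp P/\ell$. Let $\Delta$ be the odd integer with $\Delta\le x_0<J:=\Delta+2$, and call $\{\Delta,J\}$ the *core*. Let $d(x)$ be the distance from $x$ to $x_0+2P\mathbb Z$ if $x$ is odd, and to $x_0+P+2P\mathbb Z$ if $x$ is even.

Set $t_2=P^{-30}$ and $\omega=P(R\log^2m)^{-1/6}\in[\ell,\ell^2]$. For $t\ge t_2$, Lemma 6 gives
$$B\asymp P^2/\omega^2,\qquad e^{-2|u|}\le CP^{-30},\qquad D_x-2|u|\,\mathbb 1\{x\text{ even}\}\asymp d(x)^2/\omega^2.$$
The cosine difference formula gives the staircase
$$D_x-D_j\ge c(j-x)^2/\omega^2\quad(x\le j\le x_0),\qquad D_1-D_j\ge c(j-1)P/\omega^2\quad(j\le J),\tag{12}$$
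for odd $x,j$. Since $\pi/2-\varphi\asymp1/\ell$, we also have
$$f_1\ge cB/\ell,\qquad f_x\le1\quad\text{for even }x\le J+1.\tag{13}$$

### C.5 Phase III: Concentration

Let $*$ denote the core lag with the larger logit, and let $g_x=A_*-A_x$. We first show that the core gains a small lead.

**Lemma 7.** *Up to $t_3=\sqrt\omega/P$, the state is calm and $\|z\|_\infty\le C\omega^{-3/2}$. At $t_3$, every non-core lag satisfies $g_x\ge c(1+d(x)^2)/\omega^2$. If $x$ is even or $x\ge P$, then also $g_x\ge c\omega^{-3/2}$.*

*Proof.* While $\|z\|_\infty\le1$, periodicity of $f$ gives $p_i(x)\le CP/i$, and the state is calm. Thus $|a_x|\le CKP\ell$, and $\|z\|_\infty\le P^{-28}$ up to time $t_2$.

After $t_2$, the even lags have total mass $O(P^{-29})$ in every window $i\ge2$. By (12) and (13), lag $1$ has mass at most $e^{-\sqrt P}$ in windows $i\ge4$, and at least $1-e^{-P}$ in windows $2$ and $3$. Hence $a_x=O(P^{-27})$ if $x$ is even or $x=1$. For odd $x\ge3$,
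$$a_x=\sum_{i\text{ even}}\rho_i\sum_{y\ge3\text{ odd}}p_i(x)p_i(y)\big[\psi(p_i(x))-\psi(p_i(y))\big]+O(P^{-27}).\tag{14}$$
For $i\le J$, (12) gives $p_i(x)\le Ce^{-c(i-x)^2/\omega^2}$, so these windows contribute $O(\omega)$. For $i>J$ we have $\|p_i\|_\infty\le CP/(\omega i)$, so these windows contribute $O(P/\omega^2)$. This proves the bound on $z$.

In the windows $i>J$, replace $p_i$ by the law proportional to $e^{-D_x}$ on odd lags $x\ge3$. The relative change on those lags is $O(\omega^{-3/2})$, so (14) changes by $O(P\omega^{-7/2})$.

Let $\hat\Delta$ be the core lag nearest to $x_0$. After the replacement, it has the largest mass in each window $i>J$. Each such window therefore contributes a nonnegative amount to $a_{\hat\Delta}$, and at least as much as to any $a_x$.

An even window $i\in[3P/4,P]$ contributes at least $c\omega^{-2}$ to $a_{\hat\Delta}$. Indeed, $\hat\Delta$ has mass $\asymp1/\omega$, while the lags with $\omega\le d(y)\le2\omega$ have constant total mass and are each lighter by a constant factor. These windows contain no lag $x\ge P$.

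Integrating, at time $t_3$ we obtain $z_{\hat\Delta}-z_x\ge-C\omega^{-3}$ for odd $x\ge3$, and $z_{\hat\Delta}-z_x\ge c\omega^{-3/2}$ for odd $x\ge P$. For odd $x$ we have $D_x\ge D_{\hat\Delta}$, and $D_x-D_{\hat\Delta}\ge cd(x)^2/\omega^2$ when $d(x)\ge2$. This proves the claim for odd $x\ge3$. For even lags and lag $1$, the bound on $\|z\|_\infty$ suffices. ∎

Next we amplify this lead. Put
$$Y_i=\sum_{x<i,\ x\text{ non-core}}e^{-g_x},\qquad\Lambda=P^{2/3}.$$

**Lemma 8.** *Some iterate, at a time $t_5\le1/K$, satisfies*
$$\begin{gathered}Y_N\le2/\ell,\qquad\max_xA_x\le P^2,\qquad A_x\le P\quad(x\le J+1\text{ even}),\\ A_1\ge2P,\qquad A_j\ge A_1+\Lambda(j-1)\quad(j\le J\text{ odd}).\end{gathered}\tag{15}$$
*Until then, $p_i(1)\le CP/i$.*

*Proof.* Let $\Theta(t)=\int_{t_3}^t(a_*)_+$, and let $t_4$ be the first time at which $e^\Theta=P^{50}$. After $t_4$, freeze the reference quantities $B$, $|u|$ and $D_x$. We work while $Y_N\ge1/\ell$, $t\le P^{-0.9}$ and $t\le t_4+P^{-50}$, under the following hypothesis.

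**Induction Hypothesis C.1.**

- (H1) All $g_x\ge0$. Moreover $|z_1|\le\sqrt P$, and $z_x\ge-2\sqrt P$ for odd $x\le J$.
- (H2) $z_x\le\frac14\log P$ whenever $x$ is even or $x\ge P$.
- (H3) $f_x-(B-D_x)$ and $z_x-\int_0^ta_x$ have size and total variation at most $P^{-14}$.

By (12), lag $1$ then has mass at most $e^{-\sqrt P}$ in all windows $i\ge4$.

*Step 1: the gaps grow.* In a window $i>J$, every $x\ne1$ has $r_i(x)\le r_i(*)+O(\epsilon_r)$ and $p_i(x)=e^{-g_x}p_i(*)$. Among the windows $i\le J$, at most $(J-x)_+$ contain $x$ and at most two contain $*$. Put $\mathcal E=C(K+\epsilon_r\sum_ip_i(*))$. Then
$$a_*\ge-\mathcal E,\qquad a_x\le e^{-g_x}a_*+CK(J-x)_++\mathcal E.\tag{16}$$
The second bound also holds for $x=1$, because its mass is negligible in windows $i>J$.

While the state is calm, (11) gives $\mathcal E\le CK$. At all times $\mathcal E\le CP^2$. By (H3), and since $D_x\le C\omega^{-2}$ on the core,
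$$A_*=B+\Theta+o(1)+O\Big(\int\mathcal E\Big).$$
It follows that the state stays calm until $t_4$, that $\int\mathcal E\le CKP^{-0.9}$, and that $A_*=B+\Theta+o(1)$.

For non-core $x$, (16) now gives $\dot g_x\ge(1-e^{-g_x})\dot\Theta-\dot{\mathcal D}_x$. Here $\mathcal D_x$ is nondecreasing and starts at zero. It is bounded by $CKP^{-0.9}(1+d(x))$ plus the accumulated positive part of $\dot D_*-\dot D_x$. This last term vanishes for odd $x<P$, and is $O(\omega^{-2})$ otherwise. Lemma 7 therefore gives $\mathcal D_x\le g_x(t_3)/2$.

The function $\tilde g=g_x+\mathcal D_x-g_x(t_3)/2$ is at most $g_x$ and satisfies $\frac d{dt}\log(e^{\tilde g}-1)\ge\dot\Theta$. Consequently
$$g_x\ge c\omega^{-2},\qquad e^{-g_x}\le\frac{C\omega^2e^{-\Theta}}{1+d(x)^2}.\tag{17}$$
In particular $\Theta\le2\ell$, since $Y_N\ge1/\ell$.

*Step 2: improving (H1) and (H2).* For $x>J$, (16) and (17) give
$$z_x\le1+\int\min(1,C\omega^2e^{-\Theta})\,d\Theta\le2\log\omega+C.$$
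Even lags $x\le J$ lie far below lag $1$ by (13), so their coordinates $z_x$ change by $o(1)$.

Now let $x\le J$ be odd, with either $x=1$ or $z_x\le-\sqrt P$. Then $g_x\ge\sqrt P/2$, so windows $i>J$ contribute negligibly and $|a_x|\le CKP$. The resulting displacement is at most $CKP^{0.1}=o(\sqrt P)$.

*Step 3: blow-up.* In an even window $i>J$, each non-core $y\ne1$ has $r_i(*)-r_i(y)\ge c\omega^{-2}p_i(*)-O(\epsilon_r)$. Also $p_i(*)\asymp1/(1+Y_i)$. Odd windows contribute nonnegatively to $a_*$. Thus
$$a_*\ge c\omega^{-2}\sum_{i>J\text{ even}}\frac{Y_i}{(1+Y_i)^3}-\mathcal E.$$
By (17), $Y_i$ increases by at most $\beta=C\omega^2e^{-\Theta}$ over any $2P$ consecutive indices. There are two cases.

- If $\beta\le1/(10\ell)$, then $Y_i\in[1/(2\ell),1/\ell]$ for at least $cP/(\ell\beta)$ consecutive indices, all exceeding $J$.
- Otherwise $e^\Theta\le C\omega^3$, so $t<t_4$, and part 1 of Lemma 6 gives $Y_{(N-1)/2}\ge1$. Starting from the first $i>J$ with $Y_i\ge1$, there are $2P$ indices with $1\le Y_i\le C\omega^2$.

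In both cases the sum is at least $cP\omega^{-7}e^\Theta$. The term $\mathcal E$ is of smaller order, so
$$\dot\Theta\ge cP\omega^{-9}e^\Theta.\tag{18}$$
The phase therefore lasts at most $C\omega^9/P$, and at most $C\omega^9P^{-51}$ after $t_4$. This improves both time restrictions.

*Step 4: improving (H3).* Before $t_4$, Lemma 6 applies. After $t_4$, the estimate (10) still holds for $x\ge Q^3$, since it uses only (H2), the shape of $f$ and the bound $z_x\ge-3$. That bound thus persists for the remaining time, and (11) holds for $i\ge2Q^3$. As in Step 2 of Lemma 6,
$$\|a\|_1\le CNP^{5/4}e^{-2|u|}+CQ^4+CKP\ell e^\Theta.$$
Here $e^{-2|u|}\le CP/m$, and (18) gives $\int e^\Theta dt\le2\ell$. The additional variation in (H3) is at most
$$\frac{CRm}N\int_{t_4}^t\|a\|_1\le P^{-40}.$$

Hence $Y_N$ reaches $1/\ell$ with (H1)–(H3) intact. At the next iterate, (12) and (13) give (15). ∎

### C.6 Phase IV: Trapping

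We now return to discrete steps and the exact formula (5).

**Lemma 9.** *Every iterate with $t_5\le t\le e^{\sqrt P}$ satisfies $Y_N\le C/\ell$, and $p_i(0)+p_i(1)\le e^{-\Lambda}$ for $i\ge4$.*

*Proof.* Write $A^0=A(t_5)$. Let $\tilde A=A^0+\sum ha$, summed over the steps since $t_5$. Call a rate *negligible* if it is at most $N^3e^{-\Lambda}$. Such a rate accumulates to $o(1)$ over time $e^{\sqrt P}$.

Near-ties prevent us from tracking a plain maximum. For odd $3\le j\le J$, define instead
$$\Phi_j=\max_{\emptyset\ne T\subseteq\{3,5,\dots,j\}}\Big(\frac1{|T|}\sum_{x\in T}\tilde A_x+\frac{|T|}{P^2}\Big).$$
This is within $1/P$ of the largest of these logits. Compare an optimal $T$ with the sets obtained by adding or removing one element. The comparison shows that its members have logits at least $\Phi_j-2/P$, and exceed every other logit in $\{3,5,\dots,j\}$ by at least $2/P^2$.

**Induction Hypothesis C.2.**

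- (I1) $\tilde A_x\le A_x^0$ if $x$ is even or $x>J$, and $|\tilde A_1-A_1^0|\le1$.
- (I2) $\Phi_j\ge A_1^0+\Lambda(j-1)-1$ for all $j$, and $\Phi_J\ge\Phi_J(t_5)-1$.
- (I3) $e^{\tilde A_x-\Phi_J}\le3\max\big(e^{A_x^0-\Phi_J(t_5)},N^{-1/2}\big)$ for odd $3\le x<\Delta$.
- (I4) $\max_x\tilde A_x\le3P^2$.

These hold at $t_5$. Assume that they hold up to the current step.

Since $\sum_xa_x=0$, (I1) and (I4) give $\|\tilde A-A^0\|_1\le6P^3$. By (3), $\|A-\tilde A\|_\infty\le6P^3\epsilon\le P^{-3}$. Together with (15), the hypotheses therefore imply both conclusions of the lemma. They also imply that the even mass is $O(1/\ell)$ in all windows $i\ge2$, and at most $Ce^{-P}$ in windows $2$ and $3$. It remains to propagate them.

*Proof of (I1).* The rate of lag $1$ is negligible. An even lag has reward $0\le\bar r_i$ in even windows. In odd windows $i\ge3$ its reward is at most $-c$, whereas $|\bar r_i|\le C/\ell$. So $a_x\le0$ for even $x$.

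Let $x\ge3$ be odd and non-core. In an even window $i>J$ we have $p_i(*)\ge1/3$ and non-core mass $O(1/\ell)$, so $r_i(x)-\bar r_i\le-c$. The following odd window contributes at most $Cp_i(x)/\ell$. Thus the windows $i>J$ contribute at most
$$-c\sum_{i>J\text{ even}}p_i(x)\tag{19}$$
to $a_x$. For $x>J$, no other window contributes.

*Proof of (I2).* We show that $\Phi_J$ and $\min_j(\Phi_j-\Lambda(j-1))$ decrease at most at a negligible rate. A step changes each $\Phi_j$ by at most $N^{-2}$. It is therefore enough to treat $j=J$, and those $j<J$ that are within $1$ of attaining the minimum. Fix such a $j$ and an optimal set $T$. Window $i$ contributes
$$\sum_{x\in T,\ y\notin T}p_i(x)p_i(y)\big(r_i(x)-r_i(y)\big)\tag{20}$$
to $\sum_{x\in T}a_x$.

If $j<J$, then $\Phi_{j+2}\ge\Phi_j+2\Lambda-1$. Windows $i>j+2$ then give $T$ mass at most $e^{-\Lambda}$, and contribute negligibly.

In each remaining window, every visible $x\in T$ is within $1$ of the largest logit and has $p_i(x)\ge c/P$. The terms of (20) are nonnegative if $i$ is odd or $y$ is even. The terms with $y=1$ are negligible. If $i$ is even and $y\ge3$ is odd, then $A_x-A_y\ge P^{-2}$, so
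$$r_i(x)-r_i(y)\ge cP^{-3}-O(\epsilon_r)>0.$$
Hence the mean over $T$, and with it $\Phi_j$, decreases at most at a negligible rate.

*Proof of (I3).* If $e^{\tilde A_x-\Phi_J}\ge N^{-1/2}$, then (19) gives $a_x\le CKP-c\sqrt N<0$. The total decrease of $\Phi_J$ is $o(1)$, so (I3) persists.

*Proof of (I4).* Put $L_k=2P^2-2k\Lambda$ and
$$\Pi=\max_{T\subseteq\{1,3,\dots,J\}}\Big(\sum_{x\in T}\tilde A_x-\sum_{k=1}^{|T|}L_k\Big).$$
Initially $\Pi=0$. Suppose a nonempty $T$ is optimal after the step. Its members then have logits at least $L_{|T|}$. By optimality and (I1), all other lags have logits at most $L_{|T|+1}$. Before the step, the gap between the two groups was thus at least $2\Lambda-1$. By (20), $\Pi$ increases at most at a negligible rate. So $\Pi\le1$, and singleton sets give (I4). ∎

### C.7 End of the Proof

The pulse and dimension bounds follow from Section 4.2. We have $t=\eta\tau C_1/(NK^2)\le\eta\tau$. Lemmas 5 and 7–9 give $p_i(1)\le CP/i$ for all $t\le e^{\sqrt P}$, which proves part 1. If $\eta\tau\ge KN/C_1$, then $t\ge1/K\ge t_5$, and Lemma 9 proves part 2. ∎

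## D Proof of Corollary 3

All second-layer logits lie in $[-\ell/4,\ell/4]$, so every softmax weight is at most $N^{-1/2}$. For even $i\ge4$, let $\sigma_i'$ be the weight of position $i$ after resampling the example at positions $i-1$ and $i$.

Resampling changes $\lambda_i$ by at most $\ell e^{-\Lambda}$. It changes the whole vector $\lambda$ by at most $\ell\Gamma\le3P\ell$ in $1$-norm. The logarithm of the normalizer thus changes by at most $3P\ell/\sqrt N$, and
$$\sigma_i=\sigma_i'\big(1+O(P\ell/\sqrt N)\big).$$

Given $\mathbf w$ and $\mathbf x_q$, the weight $\sigma_i'$ is independent of the original label $y_{i/2}$. The conditional means of the $\sigma_i'$ sum to at most $1$. Let $\bar w$ be the mean label over the $K$ features, and let $y_q=\langle\mathbf w,\mathbf x_q\rangle$. Then $\mathbb E\bar w^2=1/K$, and every label has second moment $1$. Position $2$ contributes at most $N^{-1/2}$ to $\mathbb E[\hat yy_q]$. By the Cauchy–Schwarz inequality,
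$$\mathbb E[\hat y\,y_q]\le\mathbb E|\bar w\,y_q|+O(P\ell/\sqrt N)\le2K^{-1/2}.$$
Finally, $L\ge\frac12\mathbb Ey_q^2-\mathbb E[\hat y\,y_q]\ge\frac12-2K^{-1/2}$. ∎
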